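# Exact minimax regret under adaptive recruitment from equal Gaussian strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trial in several patient strata must decide where to recruit and, at the end, in which strata to use the treatment. We measure regret by the expected net benefit lost through not knowing which strata benefit. The total sample size is fixed, and the strata have equal prevalence and a common known variance. In a continuous-time Gaussian model with immediately observed outcomes, we minimise the largest regret over all adaptive designs and all final decisions. For any number of strata, an exact solution is to recruit from the stratum whose cumulative net outcome is closest to zero, and to treat where that outcome ends positive. This one rule is minimax for every sample size and every common range of absolute effects, including the unrestricted range. Every least-favourable distribution gives all strata the same absolute effect, and the minimax value is explicit. When absolute effects are bounded below, the rule also minimises the worst-case probability of $k$ or more wrong decisions, for every $k$. For unrestricted effects it matches the best fixed design using 79% of the sample with two strata, and 60% in the limit of many strata.

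## 1. Introduction

A treatment may be worth its burden in some biomarker strata and not in others. As a trial proceeds, the answer becomes clear in some strata sooner than in others, and the remaining patients can be recruited where they are most useful. We ask how this should be done when the effects are unknown and the total sample size is fixed.

Li and Dong (2026) solve a minimax-regret problem for a subgroup claim and a full-population claim in a fixed experiment. They interpret the claims through treatment benefits and burdens, and they name a welfare-based objective and adaptive recruitment as directions for further work. For fixed experiments, welfare regret is well understood (Manski, 2004; Hirano and Porter, 2009), including the allocation of patients to strata (Hu et al., 2024). Optimal two-stage enrichment designs have been computed numerically (Rosenblum, Fang and Liu, 2020). In machine learning, the adaptive problem is the fixed-budget thresholding bandit, for which error bounds and rates are available (Locatelli, Gutzeit and Carpentier, 2016; Tao et al., 2019; Ouhamma et al., 2021).

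Exact results are scarcer. For a single comparison with a sampling cost, minimax stopping rules are known (DeGroot, 1960; Adusumilli, 2022b). For a single comparison with a fixed sample size, the minimax allocation does not adapt at all (Adusumilli, 2022a). When exactly one of several sources carries a signal of known size, following the leader is Bayes optimal over a fixed horizon (Castañón, 1995; see arXiv:2612.07553 for Brownian observations). None of these results covers several unknown effects competing for a fixed sample. In that problem the effects interact through the design, because a stratum with a negligible effect can absorb patients who are needed elsewhere.

We solve this problem for any number of strata of equal prevalence and common known variance, in a continuous-time Gaussian model. No monotonicity or other restriction is placed on the competing procedures. The analysis has three parts.

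First, we find the exact error distribution of the rule that always recruits from the least-decided stratum, at every vector of effects. Second, when the effects have a common size and independent random signs, this rule makes the number of wrong decisions stochastically smallest among all procedures. Third, the regret of the rule is largest when all absolute effects are equal. The third part turns Bayes optimality into minimax optimality. It rests on a reciprocity inequality between strata and a single-crossing property of the rate at which errors decline.

The second part borrows from index theory for diffusions (Karatzas, 1984; Mandelbaum, 1987). Our value function is modelled on the integral formula of Whittle (1980), and Jacka, Warren and Windridge (2011) similarly pass from discounted to fixed-horizon optimality in a different allocation problem. The plan of locating a finite least-favourable prior through the shape of the regret follows Li and Dong (2026).

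Section 2 sets out the model and the design, and Section 3 states the results. Section 4 gives numerical values, and Section 5 discusses limitations. Complete proofs are in the supplement.

## 2. Statistical formulation and minimax-regret objective

There are $m\ge2$ disjoint strata of equal prevalence. In stratum $j$, a treated and a control patient give a normal outcome difference with mean $\Delta_j$ and known variance $s^2$. Treatment carries a known burden $\kappa_j$. With $n$ pairs in total, the standardised net effect is $\mu_j=\sqrt n(\Delta_j-\kappa_j)/s$. After a fraction $u$ of the sample has been spent on stratum $j$, its standardised cumulative net outcome is

$$
Y_j(u)=\mu_ju+W_j(u),
$$

where $W_1,\dots,W_m$ are independent standard Brownian motions.

A *design* is a nondecreasing process $T(t)=(T_1(t),\dots,T_m(t))$ with $T(0)=0$ and $\sum_jT_j(t)=t$. It may not anticipate: the event $\{T_j(t)\le u_j\text{ for all }j\}$ must be determined by the paths $Y_j$ on $[0,u_j]$ and an independent randomiser. Fixed, multistage and pair-by-pair trials are all special cases. Write $S_j(t)=Y_j(T_j(t))$.

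A *procedure* $\delta$ is a design together with decisions $D_j\in\{-1,1\}$ made at time one, where $D_j=1$ means that stratum $j$ is treated. Its regret is

$$
R(\mu;\delta)=\frac1m\sum_{j=1}^m|\mu_j|\,P_\mu(D_j\ne\operatorname{sign}\mu_j).
$$

Multiplied by $s/\sqrt n$, this is the expected loss of population net benefit relative to treating exactly the strata that benefit.

### 2.1 Planning sets

Let $I\subset[0,\infty)$ be a closed interval other than $\{0\}$, and put $\Theta_I=\{\mu:|\mu_j|\in I\text{ for all }j\}$. The effects need not have equal sizes or equal signs, and $I=[0,\infty)$ leaves them unrestricted. Our objective is

$$
v_m(I)=\inf_\delta\sup_{\mu\in\Theta_I}R(\mu;\delta).
$$

We write $v_m$ for the unrestricted value. For $a>0$, let $\Pi_a$ be the uniform distribution on $\{-a,a\}^m$.

### 2.2 Recruiting from the least-decided stratum

The procedure $\delta^*$ always recruits from a stratum with the smallest $|S_j(t)|$, and takes $D_j=\operatorname{sign}S_j(1)$. It uses the cumulative outcome, without dividing by a standard error. It does not depend on $I$ or on the sample size.

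Let $\sigma_j(z)=\inf\{u:|Y_j(u)|>z\}$. The design raises a common level $z$ and passes through the allocation $(\sigma_1(z),\dots,\sigma_m(z))$ for every $z$. At each moment, all strata but one wait with $|S_j|$ at the current level. Section S1 gives the formal construction.

Let $\tau_b(z)$ be the exit time from $(-z,z)$ of a further independent Brownian motion with drift $b$. Define

$$
\Xi_b(z)=\sigma_1(z)+\dots+\sigma_m(z)+\tau_b(z),
$$

with survival function $\bar F_b(t,z)$ and density $f_b(t,z)$ in $t$. These depend on $\mu$, which we suppress. Finally, put $q(x)=(1-\tanh x)/2$.

## 3. Minimax-regret optimality and the form of the design

### 3.1 Least-favourable scenarios and minimax optimality

Let $c_{mk}$ be the coefficient of $y^{2k}$ in $\cosh^{m-1}y$, and define

$$
\pi_m(a)=\frac12\sum_{k\ge0}w_{mk}\,P(\chi^2_{2k+1}>a^2),
\qquad
w_{mk}=c_{mk}\int_0^\infty\frac{y^{2k}\,dy}{\cosh^{m+1}y}.
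\tag{1}
$$

The weights are nonnegative and sum to one.

**Theorem 1 (Minimax solution).** *In the model of Section 2, for every $m\ge2$ and every planning interval $I$, the procedure $\delta^*$ is minimax among all procedures, and*

$$
v_m(I)=\max_{a\in I}\,a\,\pi_m(a).
$$

*For each maximiser $a$, the prior $\Pi_a$ is least favourable. Every least-favourable prior is supported on states with $|\mu_1|=\dots=|\mu_m|$. Every minimax procedure almost surely recruits only from strata with the smallest $|S_j|$.*

The planning interval therefore affects the minimax value but not the design. The last assertion also shows that no trial with a prespecified first stage of positive length is minimax. Such a stage can be run one stratum at a time, which violates the necessary condition.

The same procedure is optimal for familywise criteria. Let $N$ be the number of wrong decisions. Define $Z_a$ by letting $P(Z_a\le z)$ be the probability that a sum of $m+1$ independent copies of $\tau_a(z)$ exceeds one.

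**Theorem 2 (Familywise errors).** *In the model of Section 2, for every $a>0$ and $1\le k\le m$,*

$$
\inf_\delta\ \sup_{\min_j|\mu_j|\ge a}P_\mu(N\ge k)
=P\big[\operatorname{Bin}\{m,q(aZ_a)\}\ge k\big].
$$

*The procedure $\delta^*$ attains the infimum for all $a$ and $k$ simultaneously.*

### 3.2 The distribution of the wrong decisions

By symmetry, the errors of $\delta^*$ depend only on the absolute effects, so take $\mu\in[0,\infty)^m$. Let $\mathcal E=\{j:S_j(t)<0\}$ be the set of errors if the trial ends at time $t$. For a function $\ell$ of this set, let $\Lambda(y)$ be its expectation when each $j$ is included independently with probability $y_j$. The function $\Lambda$ is affine in each argument. Put $\mathbf q(z)=(q(\mu_1z),\dots,q(\mu_mz))$.

**Proposition 1 (Error distribution).** *Under $\delta^*$,*

$$
E_\mu\ell(\mathcal E)=\Lambda(\tfrac12,\dots,\tfrac12)
-\sum_j\frac{\mu_j}2\int_0^\infty
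\operatorname{sech}^2(\mu_jz)\,\partial_j\Lambda\{\mathbf q(z)\}\,
\{1-\bar F_{\mu_j}(t,z)\}\,dz.
\tag{2}
$$

*In particular, for $\mu_j>0$ the error probability in stratum $j$ is*

$$
p_j(\mu,t)=\frac{\mu_j}2\int_0^\infty\operatorname{sech}^2(\mu_jz)\,\bar F_{\mu_j}(t,z)\,dz.
\tag{3}
$$

*If every $\mu_j$ equals $a$ and $t=1$, then $p_j=\pi_m(a)$ and $N\sim\operatorname{Bin}\{m,q(aZ_a)\}$.*

The exit time of stratum $j$ enters its own error probability twice. This is why $m$ strata give rise to $m+1$ exit times.

**Proposition 2 (Stochastic optimality).** *For every $a>0$ and every nondecreasing $\ell$, the procedure $\delta^*$ minimises $E\ell(N)$ under $\Pi_a$. Every minimiser of $EN$ almost surely recruits only from strata with the smallest $|S_j|$.*

### 3.3 Why unequal effects cannot increase the worst-case regret

Proposition 2 gives the lower bound in Theorem 1. For the upper bound, we must maximise $mR=\sum_j\mu_jp_j$ over all effect vectors. Lowering one effect slows the whole trial and raises the error probability in every other stratum, so this maximisation does not separate.

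At a fixed $\mu$, define

$$
J(b)=\frac b2\int_0^\infty\operatorname{sech}^2(bz)\{\bar F_b(1,z)-2f_b(1,z)\}\,dz,
\qquad b>0.
$$

By (3), $J(\mu_j)=p_j+2\,\partial_tp_j$ at $t=1$. Brownian scaling gives $p_j(\mu,t)=p_j(\sqrt t\,\mu,1)$, so $2\,\partial_tp_j=\sum_i\mu_i\,\partial p_j/\partial\mu_i$. Hence, for $\mu_j>0$,

$$
m\frac{\partial R}{\partial\mu_j}
=J(\mu_j)+\sum_{i\ne j}\mu_i
\Big(\frac{\partial p_i}{\partial\mu_j}-\frac{\partial p_j}{\partial\mu_i}\Big).
\tag{4}
$$

**Lemma 1 (Reciprocity).** *If $i\ne j$ and $\mu_j\ge\mu_i>0$, then $\partial p_i/\partial\mu_j\le\partial p_j/\partial\mu_i$.*

Thus the sum in (4) is nonpositive for the largest effect and nonnegative for the smallest.

**Lemma 2 (Regret shape).**

*(i) For every $\mu$, $J(b)<0$ whenever $b^2\ge m+1$.*

*(ii) If $\max_j\mu_j^2\le m+1$, then $J'(b)<0$ at every zero of $J$.*

At a worst case with unequal effects, Lemma 1 would force $J\ge0$ at the largest effect and $J\le0$ at the smallest. Lemma 2 excludes this pattern.

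### 3.4 Discrete recruitment and the cost of a fixed design

The procedure $\delta^*$ switches between strata infinitely often. Let $\delta_n$ divide the sample into $n$ equal batches, which may be single pairs. It gives each batch to a stratum with the smallest current $|S_j|$, and it also decides by signs.

**Proposition 3 (Discrete recruitment).** *For fixed $m$, $\sup_{\mu\in\mathbb R^m}R(\mu;\delta_n)\to v_m$ as $n\to\infty$.*

Put $v_1=\max_aa\{1-\Phi(a)\}\approx0.170$. A fixed allocation has minimax regret $m^{-1}\sum_jv_1T_j^{-1/2}$ (Hirano and Porter, 2009; Hu et al., 2024). Its smallest value is $v_1\sqrt m$, attained at equal allocation.

**Corollary 1.** *For every $m\ge2$, $v_m<v_1\sqrt m$. As $m\to\infty$,*

$$
v_m/\sqrt m\longrightarrow\max_{x>0}\,q(x)\sqrt{x\tanh x}\approx0.1314.
$$

## 4. Numerical illustration

Regret in outcome units is proportional to $n^{-1/2}$. The adaptive design therefore matches the best fixed design using the fraction $v_m^2/(mv_1^2)$ of its sample. Table 1 evaluates (1). The entries are rounded numerical values and are not used in the proofs.

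**Table 1.** Minimax regret for unrestricted effects.

| Strata | Least-favourable $a^2$ | Adaptive regret | Fixed regret | Sample fraction |
|---|---|---|---|---|
| 2 | 0.87 | 0.214 | 0.240 | 0.792 |
| 3 | 1.18 | 0.251 | 0.294 | 0.725 |
| 4 | 1.49 | 0.283 | 0.340 | 0.692 |
| $m\to\infty$ | $0.31m$ | $0.131\sqrt m$ | $0.170\sqrt m$ | 0.598 |

With a biomarker split at its median, about 790 adaptively recruited pairs give the same guarantee as 1000 pairs allocated in advance. No other design can give that guarantee with fewer.

The limiting fraction agrees with the saving from optional stopping in a single comparison (Adusumilli, 2022b). There the saving is in expected sample size. Here the total is fixed, and patients saved in one stratum are used in another.

## 5. Discussion

In this model the benefit of adaptive recruitment is known exactly, and a rule with no tuning constant attains it. The least-favourable prior needs only one effect size, although the planning set allows $m$ different ones.

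The result has three main limits. First, exact optimality uses the equal weighting of strata. This holds for quantile-based strata with a common variance, and the problem with unequal prevalences remains open. Second, outcomes are observed without delay, and every stratum is available for recruitment. Third, Theorem 2 controls familywise errors only when net effects are bounded away from zero. It does not give strong error control for arbitrary effects, which confirmatory claims require. The nested testing problem of Li and Dong (2026) under adaptive recruitment is therefore not solved here.

---

# Supplementary material

Throughout, $M=m+1$.

## S1. Construction of the design and exit times

For every design, the processes $W_j(T_j(t))$ are continuous martingales with quadratic variations $T_j(t)$ and zero cross-variations (Mandelbaum, 1987). The likelihood ratio relative to $\mu=0$ is $\exp\sum_j(\mu_jS_j-\mu_j^2T_j/2)$. In particular, all laws are equivalent, and probabilities are smooth in $\mu$.

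The processes $\sigma_j(\cdot)$ are independent and have no fixed jumps, so almost surely no two jump together. Put $\zeta_t=\inf\{z:\sum_j\sigma_j(z)>t\}$. Set $T_i(t)=\sigma_i(\zeta_t)$ for each stratum that does not jump at $\zeta_t$, and give the remaining time to the stratum that does. This is the index strategy of Mandelbaum (1987) for the indices $-|Y_j|$, and it defines $\delta^*$. Strata that do not jump have $|S_i|=\zeta_t$, while the jumping stratum has $|S_j|\le\zeta_t$. Hence $T_j$ increases only when $|S_j|$ is smallest.

For fixed $t>0$, almost surely $t$ lies strictly inside a jump of $\sum_j\sigma_j$, and no $S_j(t)$ is zero. Both statements hold for almost every $t$, because $|Y_j|$ spends no time at zero or at its running maximum. Scaling extends them to every $t$ when $\mu=0$, and equivalence extends them to every $\mu$.

Put $c_k=(2k-1)^2\pi^2/(8z^2)$ and $\rho_k(b)=c_k+b^2/2$. The product formula for $\cosh$ gives

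$$
Ee^{-\lambda\tau_b(z)}
=\frac{\cosh(bz)}{\cosh(z\sqrt{b^2+2\lambda})}
=\prod_{k\ge1}\frac{\rho_k(b)}{\rho_k(b)+\lambda},
\qquad
\cosh(bz)=\prod_{k\ge1}\frac{\rho_k(b)}{c_k}.
\tag{S1}
$$

Thus $\tau_b(z)$ is a sum of independent exponential variables with rates $\rho_k(b)$; see Biane, Pitman and Yor (2001). Its mean is $z\tanh(bz)/b$. Its density at $u$ is $\cosh(bz)e^{-b^2u/2}$ times that of $\tau_0(z)$.

Every passage-time transform used below is a product of ratios $\phi(x)/\phi(z)$ with $0\le x\le z$, where $\phi(x)=\cosh(x\sqrt{b^2+2\lambda})/\cosh(bx)$. On the contour $\lambda_0+ue^{\pm3\pi i/4}$, $u\ge0$, with $\lambda_0$ large, these ratios are bounded uniformly in $x\le z$ and locally uniformly in $b$. Inversion along this contour shows that the corresponding distribution functions are smooth for $t>0$. Their derivatives grow at most polynomially in $z$, locally uniformly in $t$. This justifies the differentiations under integrals below.

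**Lemma S1.** *Let $\Xi$ be a sum of independent exponential variables with finite total mean and density $f$.*

*(a) The density is log-concave, and the hazard rate at any time is nondecreasing in each of the rates.*

*(b) For each summand $e$, $E(e\mid\Xi=t)$ is nondecreasing in $t$.*

*(c) Let $e,e'$ be summands with rates $\rho$ and $\rho'\le\rho+d$, where $d\ge0$. If $\eta=E(e\mid\Xi=t)$, then $E(e'\mid\Xi=t)\ge\eta/(1+d\eta)$.*

*Proof.* Convolution of log-concave densities preserves both log-concavity and the likelihood-ratio order, and that order implies the hazard-rate order (Shaked and Shanthikumar, 2007, Section 1.C). These properties pass to limits, which gives (a).

By lack of memory,

$$
\bar G(u):=P(e>u\mid\Xi=t)=e^{-\rho u}f(t-u)/f(t).
$$

This is nondecreasing in $t$ by log-concavity, which gives (b).

The function $\bar G$ is log-concave and $\bar G(0)=1$. Hence $\bar G(u)-e^{-u/\eta}$ changes sign at most once, from positive to negative, and it has integral zero. Therefore

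$$
E(e'\mid\Xi=t)\ge\int_0^\infty e^{-du}\bar G(u)\,du
\ge\int_0^\infty e^{-du-u/\eta}\,du=\frac{\eta}{1+d\eta}.\qquad\square
$$

## S2. The error distribution

*Proof of Proposition 1.* Multiply each $Y_j$ by an independent, unobserved fair sign. This does not change the law of the errors. Given the data, the errors are then independent with probabilities $Q_j=q(\mu_j|S_j|)$, so $E\ell(\mathcal E)=E\Lambda(Q)$.

In its own filtration, $Y_j$ is now a diffusion with drift $\mu_j\tanh(\mu_jY_j)$. By Tanaka's formula, $q(\mu_j|Y_j|)+\mu_jL_j/2$ is a martingale, where $L_j$ is the local time at zero. Since $\Lambda$ is affine in each argument and the cross-variations vanish,

$$
E\Lambda\{Q(t)\}=\Lambda(\tfrac12,\dots,\tfrac12)
-\sum_j\frac{\mu_j}2\,E\int_0^t\partial_j\Lambda(Q)\,dL_j(T_j).
\tag{S2}
$$

Suppose that $Y_j(u)=0$ and that the running maximum of $|Y_j|$ is then $z>0$. When the design reaches $T_j=u$, every other stratum has $|S_i|=z$, and the elapsed time is $u+\sum_{i\ne j}\sigma_i(z)$. Moreover $\partial_j\Lambda(Q)=\partial_j\Lambda\{\mathbf q(z)\}$, because $\partial_j\Lambda$ does not involve its $j$th argument.

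Put $r_i=(\mu_i^2+2\lambda)^{1/2}$. At a zero of $Y_j$, its likelihood ratio relative to Brownian motion is $e^{-\mu_j^2u/2}$. Applying Itô's formula to $e^{-r_j^2u/2}\sinh\{r_j(z-|W(u)|)\}$ therefore gives

$$
E\int_0^{\sigma_j(z)}e^{-\lambda u}\,dL_j(u)=\frac{\tanh(r_jz)}{r_j},
$$

whose derivative in $z$ is $\operatorname{sech}^2(r_jz)$. By independence of the strata, the last expectation in (S2) has Laplace–Stieltjes transform

$$
\int_0^\infty\partial_j\Lambda\{\mathbf q(z)\}\,\operatorname{sech}^2(r_jz)
\prod_{i\ne j}\frac{\cosh(\mu_iz)}{\cosh(r_iz)}\,dz.
$$

By (S1), the integrand equals $\partial_j\Lambda\{\mathbf q(z)\}\operatorname{sech}^2(\mu_jz)\,Ee^{-\lambda\Xi_{\mu_j}(z)}$. Inversion proves (2), and (3) is the case $\Lambda(y)=y_j$.

If every $\mu_j>0$, formula (2) can be written as

$$
E\ell(\mathcal E)=\ell(\emptyset)+\sum_j\frac{\mu_j}2\int_0^\infty
\operatorname{sech}^2(\mu_jz)\,\partial_j\Lambda\{\mathbf q(z)\}\,\bar F_{\mu_j}(t,z)\,dz.
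\tag{S3}
$$

The factors multiplying $\bar F_{\mu_j}$ sum to $-d\Lambda\{\mathbf q(z)\}/dz$. When all effects equal $a$ and $t=1$, integration by parts gives $E\Lambda\{\mathbf q(Z_a)\}$. This is the stated mixed binomial law.

For equal effects, put $r=(a^2+2\lambda)^{1/2}$. The Laplace transform of $-\partial_tp_j$ is

$$
\frac a2\int_0^\infty\frac{\cosh^{m-1}(az)}{\cosh^{m+1}(rz)}\,dz
=\frac12\sum_kw_{mk}(a/r)^{2k+1}.
$$

Since $(a/r)^{2k+1}$ is the transform of $\chi^2_{2k+1}/a^2$, we obtain $p_j=\pi_m(a)$ at $t=1$. $\square$

## S3. Bayes optimality among all designs

*Proof of Proposition 2.* Let $\Lambda$ correspond to the loss $\ell(N)$, so that it is symmetric and nondecreasing. Under $\Pi_a$ and any design, the signs of the effects are independent given the data. Deciding by the signs of the $S_j$ is therefore optimal, with posterior loss $\Lambda\{q(a|S|)\}$, where $q$ acts coordinatewise. It remains to optimise the design.

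*The candidate value function.* Put

$$
\mathcal L=\tfrac12\partial_x^2+a\tanh(ax)\,\partial_x,
\qquad
\phi(x)=\frac{\cosh(x\sqrt{a^2+2\lambda})}{\cosh(ax)}.
$$

Then $\mathcal L\phi=\lambda\phi$, $\phi'(0)=0$ and $\mathcal L\{q(ax)\}=0$. For $x\le z$, the ratio $\phi(x)/\phi(z)$ is the transform of the passage time of $|Y_j|$ from $x$ to $z$.

For $x\in[0,\infty)^m$ and $z\ge x_{\min}=\min_ix_i$, let $\nu(z)=\#\{i:x_i\le z\}$. Let $G(t,x,z)$ be the distribution function in $t$ with Laplace–Stieltjes transform

$$
\frac1{\phi(z)}\prod_i\frac{\phi(x_i\wedge z)}{\phi(z)}.
$$

Choose any $i$ with $x_i\le z$; by symmetry the choice is immaterial. Define

$$
K(t,x,z)=\tfrac a2\operatorname{sech}^2(az)\;
\partial_i\Lambda\big[q\{a(x\vee z)\}\big]\;G(t,x,z),
$$

$$
\Gamma(t,x)=\int_{x_{\min}}^\infty\nu K\,dz,
\qquad
U(t,x)=\Lambda\{q(ax)\}-\Gamma(t,x).
$$

The function $K$ is continuous, and $\partial_tK\ge0$. Write $\mathcal L_j$ for $\mathcal L$ acting on $x_j$. For $z<x_j$, $K$ is affine in $q(ax_j)$, so $\mathcal L_jK=0$. For $z>x_j$, it depends on $x_j$ only through the factor $\phi(x_j)$ in the transform, so $\mathcal L_jK=\partial_tK$.

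*Derivatives of $\Gamma$.* Suppose first that the $x_i$ are distinct, and put $K_j=K(t,x,x_j)$. Since $\nu$ jumps by one at $x_j$,

$$
\partial_{x_j}\Gamma=-K_j+\int\nu\,\partial_{x_j}K\,dz.
\tag{S4}
$$

Let $l=\#\{i:x_i<x_j\}$. Let $K^-$ and $K^+$ be the limits of $\partial_{x_j}K$ as $z\uparrow x_j$ and $z\downarrow x_j$. Differentiating the three factors of $K_j$ in turn gives

$$
\frac{dK_j}{dx_j}=-2a\tanh(ax_j)K_j+lK^--(l+1)K^+.
$$

The second term arises because $l$ arguments of $\partial_j\Lambda$ move with $x_j$. The third arises from the factor $\phi(x_j)^{-l-1}$ in the transform of $G$.

Differentiating the integral in (S4) produces the same boundary terms $lK^--(l+1)K^+$. They cancel, leaving

$$
\partial_{x_j}^2\Gamma=2a\tanh(ax_j)K_j+\int\nu\,\partial_{x_j}^2K\,dz.
\tag{S5}
$$

Both (S4) and (S5) extend continuously across ties. Together they give $\mathcal L_j\Gamma=\int\nu\,\mathcal L_jK\,dz$, and hence

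$$
(\mathcal L_j-\partial_t)U=(\partial_t-\mathcal L_j)\Gamma
=\int_{x_{\min}}^{x_j}\nu\,\partial_tK\,dz\ \ge\ 0.
\tag{S6}
$$

*Boundary behaviour.* At $x_j=0$, the integral in (S4) vanishes because $\phi'(0)=0$. Also $K_j=\frac a2\partial_j\Lambda\{q(ax)\}$ for $t>0$. Hence $\partial_{x_j}U=0$ there. It follows that $U(t,|y|)$ is continuously differentiable for $t>0$, with continuous pure second derivatives in $y\in\mathbb R^m$. As $t\downarrow0$, $\Gamma\to0$ uniformly in $x$, because $G\le P\{\tau_a(z)\le t\}$.

*Verification.* Under $\Pi_a$, the process $S_j$ has drift $a\tanh(aS_j)\,dT_j$ and quadratic variation $T_j$. The cross-variations vanish, so Itô's formula applies to $U(1-t,|S(t)|)$ after mollification. The gradient is bounded on $t\le1-\epsilon$. Taking expectations and letting $\epsilon\downarrow0$ gives, for every design,

$$
E\Lambda\{q(a|S(1)|)\}
=U(1,0)+E\sum_j\int_0^1(\mathcal L_j-\partial_t)U\,(1-t,|S(t)|)\,dT_j(t).
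$$

By (S6), the last term is nonnegative, and it vanishes for $\delta^*$. For $\ell(N)=N$, the right side of (S6) is strictly positive whenever $x_j>x_{\min}$. This proves the final assertion. $\square$

## S4. Reciprocity and the shape of the regret

*Proof of Lemma 1.* Write $\rho_{ik}=\rho_k(\mu_i)$, and let $\Psi$ be the Laplace transform of $\sum_l\sigma_l(z)$. By (S1),

$$
\frac{\partial\log\Psi}{\partial\mu_j}
=\mu_j\lambda\sum_k\frac1{\rho_{jk}(\rho_{jk}+\lambda)},
\qquad
\operatorname{sech}^2(\mu_iz)=\prod_l\frac{c_l^2}{\rho_{il}^2}.
$$

By (3), the Laplace transform in $t$ of $-\partial p_i/\partial\mu_j$ is therefore

$$
\frac{\mu_i\mu_j}2\int_0^\infty\Psi\sum_k
\frac{c_k^2}{\rho_{ik}(\rho_{ik}+\lambda)\,\rho_{jk}(\rho_{jk}+\lambda)}
\prod_{l\ne k}\frac{c_l^2}{\rho_{il}(\rho_{il}+\lambda)}\,dz.
$$

Everything before the last product is symmetric in $i$ and $j$, and is the transform of a nonnegative function. The last product is the transform of

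$$
u\longmapsto e^{-\mu_i^2u/2}\,g_k(u)\prod_{l\ne k}\frac{c_l}{\rho_{il}},
$$

where $g_k$ is the density of a sum of exponential variables with rates $c_l$, $l\ne k$. This function decreases pointwise in $\mu_i$. Hence $-\partial p_i/\partial\mu_j\ge-\partial p_j/\partial\mu_i$ when $\mu_i\le\mu_j$. $\square$

For Lemma 2, substitute $x=bz$ and put

$$
H(x)=\bar F_b(1,x/b),\qquad h(x)=2f_b(1,x/b)/H(x).
$$

Then

$$
2J(b)=\int_0^\infty\operatorname{sech}^2x\;H(1-h)\,dx.
\tag{S7}
$$

Every rate in $\Xi_b(z)$ decreases with $z$. Thus $H$ is nondecreasing and, by Lemma S1(a), $h$ is nonincreasing.

By scaling, $z\,\partial_z\bar F_b=2tf_b+b\,\partial_b\bar F_b+\sum_i\mu_i\,\partial\bar F_b/\partial\mu_i$. The drift derivatives are nonpositive, so

$$
xH'(x)\le h(x)H(x).
\tag{S8}
$$

We also need a lower bound on $h$. Let $f_0$ be the density of a sum of $M$ copies of $\tau_0(1)$, and let $c_1=\pi^2/8$. Separating the $M$ slowest summands gives

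$$
f_0(u)\propto e^{-c_1u}\,E(u-V)_+^{M-1}.
$$

Here $V$ is a sum of exponential variables with rates $c_k-c_1=\pi^2k(k-1)/2$, $k\ge2$, each repeated $M$ times. Thus $EV=2M/\pi^2$. For $u\ge10M/\pi^2$, Chebyshev's association inequality gives

$$
E(u-V)_+^{M-1}\ge E(u-V)_+\;E(u-V)_+^{M-2}\ge(M/c_1)\,E(u-V)_+^{M-2}.
$$

Hence $-f_0'/f_0\ge c_1/M$ at these $u$. By log-concavity, the hazard rate satisfies the same bound. Lemma S1(a) and scaling now give

$$
h(x)\ge\frac{\pi^2b^2}{4Mx^2}
\qquad\text{whenever}\qquad
\frac{b^2}{x^2}\ge\frac{10M}{\pi^2}.
\tag{S9}
$$

*Proof of Lemma 2(i).* Let $b^2\ge M$. Put $\psi(x)=\min(1,x+x^2/10)$ and $g(x)=(1-\tanh x)\psi(x)$. The function $\psi$ reaches one at a point $x_0<0.92$.

On $[0,1]$ we have $\tanh x\ge0.76x$. It follows that $\psi/x\le1+\tanh x$ for all $x>0$, so $0\le g/x\le\operatorname{sech}^2x$. Split $\operatorname{sech}^2x$ into $g/x$ and the remainder. Apply (S8) to the first part and integrate by parts. This gives

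$$
-2J(b)\ge\int_0^\infty(1-\tanh x)
\Big\{\Big(1+\tanh x-\frac\psi x\Big)h-\psi'-(1-\psi)(1+\tanh x)\Big\}H\,dx.
$$

For $x>x_0$ the expression in braces is nonnegative. For $x<x_0$, (S9) gives $h\ge\pi^2/(4x^2)$, so that expression is at least

$$
\frac{0.66\,\pi^2}{4x}-\Big(1+\frac x5\Big)-2(1-x)
\ge\frac{1.6}x+1.8x-3>0.
$$

Hence $J(b)<0$. $\square$

*Proof of Lemma 2(ii).* Suppose that $J(b)=0$, so that $b^2<M$ by part (i). With $z=x/b$, write $\tau=\tau_b(z)$ and $\Xi=\Xi_b(z)$.

*Step 1: we show that $b^2E(\tau\mid\Xi=1)\le1$.* Let $\eta_k$ be the conditional mean of the $k$th exponential summand of $\tau$, and let $\eta=\sum_k\eta_k$. Put $d=(M-b^2)/2$. Since $\mu_i^2\le M$, we have $\rho_k(\mu_i)\le\rho_k(b)+d$. Lemma S1(c) then gives

$$
E\{\sigma_i(z)\mid\Xi=1\}\ge\sum_k\frac{\eta_k}{1+d\eta_k}\ge\frac\eta{1+d\eta}.
$$

The same lower bound holds trivially for $\tau$. The $M$ conditional means sum to one, so $M\eta\le1+d\eta$. Hence $b^2\eta\le2b^2/(M+b^2)\le1$.

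*Step 2: we differentiate $J$.* The product of $\operatorname{sech}^2(bz)$ and the density of $\tau$ at $u$ depends on $b$ only through $\operatorname{sech}(bz)e^{-b^2u/2}$. Since $J(b)=0$,

$$
-2bJ'(b)=\int_0^\infty\operatorname{sech}^2x\;H\,(A-hB)\,dx,
\tag{S10}
$$

where

$$
A=x\tanh x+b^2E(\tau\mid\Xi>1),
\qquad
B=x\tanh x+b^2E(\tau\mid\Xi=1).
$$

Lemma S1(b) gives $A\ge B$. It also gives $A\ge x\tanh x+b^2E\tau=2x\tanh x$. Step 1 gives $B\le1+x\tanh x$.

*Step 3: we compare the two sides of the sign change.* By (S9), $h>1$ near zero. Since (S7) vanishes and $h$ is nonincreasing, there is an $x_*\in(0,\infty)$ with $h\ge1$ before it and $h\le1$ after it. Moreover,

$$
C:=\int_0^{x_*}\operatorname{sech}^2x\;H(h-1)\,dx
=\int_{x_*}^\infty\operatorname{sech}^2x\;H(1-h)\,dx>0.
$$

For $x<x_*$, we have $A-hB\ge-(h-1)B$. This range therefore contributes at least $-C(1+x_*\tanh x_*)$ to (S10).

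For $x>x_*$, we have $A-hB\ge(1-h)A\ge(1-h)\,2x\tanh x$. Both $H(1-h)$ and $2x\tanh x$ are nondecreasing on this range. By Chebyshev's association inequality, the range contributes at least

$$
C\,\frac{\int_{x_*}^\infty2x\tanh x\,\operatorname{sech}^2x\,dx}{\int_{x_*}^\infty\operatorname{sech}^2x\,dx}
=C(1+x_*+x_*\tanh x_*).
$$

Adding the two contributions gives $-2bJ'(b)\ge Cx_*>0$. $\square$

## S5. The minimax theorems

*Proof of Theorem 1.* Under $\Pi_a$, the average regret is $aEN/m$. By Propositions 1 and 2, every procedure has average regret at least $a\pi_m(a)$. Thus $v_m(I)\ge\sup_{a\in I}a\pi_m(a)$.

We now maximise $R(\mu;\delta^*)$ over $\mu\in I^m$. Equation (4), Lemma 1 and Lemma 2(i) show that $\partial R/\partial\mu_j<0$ whenever $\mu_j$ is a largest coordinate and $\mu_j^2\ge M$. Truncating all coordinates at $\max(\sqrt M,\min I)$ therefore cannot reduce $R$. Hence a maximum is attained.

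Let $\mu$ be any maximiser, with smallest coordinate $\mu_i$ and largest coordinate $\mu_j$. Suppose that $\mu_i<\mu_j$. Then $\mu_i$ can be increased and $\mu_j$ can be decreased within $I$, so

$$
\partial R/\partial\mu_i\le0\le\partial R/\partial\mu_j.
$$

If $\mu_i=0$, then $m\,\partial R/\partial\mu_i=1/2$, because $p_i=1/2$ and the other error probabilities are even in $\mu_i$. Thus $\mu_i>0$. Equation (4) and Lemma 1 now give

$$
J(\mu_i)\le0\le J(\mu_j).
$$

By Lemma 2(i), $\mu_j^2<M$. By Lemma 2(ii), $J$ has a negative derivative at each of its zeros. Hence $J(\mu_i)\le0$ forces $J<0$ on $(\mu_i,\infty)$, which is a contradiction.

Every maximiser therefore has equal coordinates, and Proposition 1 gives

$$
\sup_{\mu\in\Theta_I}R(\mu;\delta^*)=\max_{a\in I}a\pi_m(a).
$$

This matches the lower bound. Thus $\delta^*$ is minimax, and $\Pi_a$ is least favourable at each maximiser $a$.

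Any least-favourable prior must be supported on the maximisers of $R(\cdot\,;\delta^*)$, and these have equal absolute effects. Any minimax procedure must be Bayes for a least-favourable $\Pi_a$, so the last assertion follows from Proposition 2. $\square$

*Proof of Theorem 2.* Propositions 1 and 2 with $\ell(N)=1\{N\ge k\}$ give the lower bound.

For the upper bound, let every $\mu_j\ge a$. Exit times decrease stochastically as the drift increases, so $\bar F_{\mu_j}(1,z)\le P(Z_a\le z)$. Since $\partial_j\Lambda\ge0$, formula (S3) gives

$$
P_\mu(N\ge k)\le E\Lambda\{\mathbf q(Z_a)\}\le E\Lambda\{q(aZ_a),\dots,q(aZ_a)\}.
$$

The right side is the stated probability. $\square$

## S6. Discrete recruitment and many strata

*Proof of Proposition 3.* Theorem 1 gives the lower bound for every $n$. For the upper bound, it suffices to consider nonnegative effect vectors $\mu^n$ converging in $[0,\infty]^m$. Use the same Brownian motions for all $n$.

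Let $\sigma_i^n(z)$ be the first multiple of $1/n$ at which $|Y_i|>z$. If continued indefinitely, $\delta_n$ passes through the allocation $(\sigma_i^n(z))_i$ for every $z$. For fixed $z$, almost surely $\sigma_i^n(z)\to\sigma_i(z)$ if $\mu_i^n$ has a finite limit, and $\sigma_i^n(z)\to0$ otherwise.

Suppose that $k\ge1$ coordinates have finite limits, and consider $\delta^*$ for these $k$ strata. Bracket its level $\zeta_1$ between nearby rational levels. Only one stratum jumps at $\zeta_1$, so the final allocations of $\delta_n$ converge to those of $\delta^*$. The limiting outcomes are nonzero, so the decisions converge too. These strata contribute at most $kv_k/m$ to the limiting regret. By (3), $\pi_k\le\pi_m$, so this contribution is at most $v_m$.

Now suppose that $b=\mu_j^n\to\infty$, and put $z=b^{-1/2}$. If $\sum_i\sigma_i^n(z)\le1$, an error in stratum $j$ requires $Y_j$ either to reach $-z$ or to return from $z$ to zero. This has probability at most $2e^{-2bz}$.

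Otherwise $\sigma_i^n(z)>1/m$ for some $i$. For large $n$, four independent increments of $Y_i$, each with variance at least $1/(8m)$, must then lie in $[-2z,2z]$. This has probability $O(z^4)$, uniformly in the drift. The contribution of stratum $j$ is therefore at most $2be^{-2\sqrt b}+O(1/b)$, which tends to zero. $\square$

*Proof of Corollary 1.* Equal fixed allocation, run one stratum at a time, violates the necessary condition in Theorem 1. This gives the strict inequality.

By scaling, $P(aZ_a\le x)$ is the probability that a sum of $M$ copies of $\tau_1(x)$ exceeds $a^2$. Each copy has mean $x\tanh x$. If $a^2/m\to y<\infty$, the law of large numbers shows that $aZ_a$ converges in probability to the solution of $x\tanh x=y$. Hence

$$
a\pi_m(a)/\sqrt m\to q(x)\sqrt{x\tanh x}.
$$

The proof of Theorem 1 shows that maximisers satisfy $a^2\le M$, so the limit of $v_m/\sqrt m$ follows. $\square$
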